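\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\AGA}{\mathcal{A}_{\mathrm{GA}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Gradient Ascent Reproduces Retraining:\\ Certified Unlearning without Noise in Smooth Networks of Any Depth}
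\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient ascent is the simplest heuristic for removing examples from a trained model. In two-layer networks it is known to approximately restore the KKT conditions on the retained data, which is only a necessary condition for unlearning. We prove that on nearly orthogonal data it matches the \emph{distribution} of retraining, at any depth and with all layers trained. For smooth networks trained by plain gradient descent, we ascend in the first layer along the accumulated gradients of the deleted examples. The result is exactly the network that retraining produces from a slightly different initialization. For a fixed training time, deleting $k$ of $m$ examples leaves a total variation error of $O(\sqrt{k}\kappa+k/\sqrt m)$, where $\kappa$ is the overlap of the deleted inputs with the span of the others (about $\sqrt{m/d}$ for $d$-dimensional Gaussian data). No noise is added and no retained example is read. Both terms are optimal among algorithms that do not read the retained data. With vanishing noise, we also certify ReLU networks, long training, and the usual single ascent step at the final weights.
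\end{abstract}

\section{Introduction}

A request to delete training data is fully honored only if the remaining model could have been trained without that data. Machine unlearning \citep{cao} aims to achieve this at a fraction of the cost of retraining. The standard formal goal, called \emph{certified} unlearning, is that the unlearned and retrained models have nearly the same distribution \citep{ginart,guo,sekhari}.

For neural networks, the methods that are certified differ from those that are used. Certified methods inject noise, and they rely on the retained data or on second-order information. Popular methods move the weights up the gradient of the deleted examples, evaluated either after training \citep{golatkar} or during it \citep{graves}.

\citet{melamed} explained why ascent can work. They consider a two-layer ReLU network with a fixed output layer, at an approximate KKT point of the margin-maximization problem. On nearly orthogonal data, they show that one ascent step leads close to an approximate KKT point for the retained data. As they stress, this is a necessary condition. A non-convex network has many KKT points, and the one that is reached may reveal the deleted example. They leave open the relation to membership inference and differential privacy, and the case of deeper networks.

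In this work we show that gradient ascent is itself a certified unlearning algorithm, at any depth. The main idea is to carry its error backwards through training, where it becomes a small perturbation of the initialization. The initialization is already random, and we show that it hides this perturbation. Our main contributions are:
\begin{itemize}
\item For smooth networks trained by noiseless gradient descent, ascent along the accumulated gradient is within $O(\sqrt k\kappa+k/\sqrt m)$ of retraining in total variation (Theorem~\ref{thm:main}). For a single deletion from Gaussian data this needs $d\gg m$, whereas the KKT guarantee needs $d\gtrsim m^2n^2$ at width $n$. When only the first layer is trained, we also certify \emph{NegGrad}, which stores nothing (Corollary~\ref{cor:neggrad}).
\item For arbitrary architectures above a fully connected first layer, including ReLU networks, the same step is certified for any training time if training is slightly noisy. The noise is a vanishing fraction of that used in private training (Theorem~\ref{thm:noisy}).
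\item In that setting, the KKT residual controls the distance from retraining for the single step of \citet{melamed}. For smooth networks with weight decay, this certifies a step whose size does not depend on the data (Theorems~\ref{thm:kkt} and~\ref{thm:wd}).
\item No algorithm that lacks the retained data can improve either term of our main bound, or avoid its exponential dependence on the training time (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection*{Related Work}

For convex losses, certified unlearning is usually based on a Newton step \citep{guo,sekhari}, also in high dimension \citep{pandey}. For non-convex losses, \citet{chien}, \citet{mu} and \citet{koloskova} combine noise with further training on the retained data. \citet{zhang} use a damped Newton step, and \citet{qiao} store a full parameter vector per example, computed by Hessian-vector products. Both add noise. Data-dependent noise calibration is studied by \citet{benarroch} and \citet{heinzler}. We are not aware of an earlier certificate for gradient ascent on non-convex networks.

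Subtracting stored updates is the \emph{amnesiac unlearning} of \citet{graves}, and our algorithm is its per-example, first-layer form. \citet{thudi} study the Euclidean error of such updates by a Taylor expansion. On the negative side, \citet{mavro} show that ascent can fail when the deleted and retained data are correlated, and \citet{dolgova} show that deletion can require learning new features. \citet{radic} prove lower bounds for algorithms that see only the model and the deleted data. Our lower bound also lets the algorithm see the past gradients of the deleted examples, and it matches our upper bound.

\paragraph{Sources of the techniques.}
Hiding a residual in existing randomness by a change of variables goes back to objective perturbation for convex problems \citep{chaudhuri,guo}. The privacy provided by the randomness of ordinary training was studied empirically by \citet{hyland}. Lemma~\ref{lem:gauss} is a finite-dimensional form of the formula of \citet{ramer}. Theorem~\ref{thm:noisy} uses the usual composition argument for noisy gradient descent \citep{abadi}, applied to a modified trajectory. The KKT description of trained networks is due to \citet{lyu} and \citet{ji}. Using it, together with near-orthogonality, to subtract one example is the idea of \citet{melamed}.

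\section{Settings}\label{sec:settings}

\paragraph{Notations.}
Let $[m]=\{1,\dots,m\}$. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, $\norm{\cdot}_F$ for the Frobenius norm, and $DG$ for the Jacobian of a map $G$. The total variation distance between the laws of $Y$ and $Z$ is $\TV(Y,Z)$.

\subsection{Architectures and training}

We consider networks $N(\btheta,\bx)=g(W\bx,\bv)$ with $\btheta=(W,\bv)$. Here $W\in\reals^{n\times d}$ is the first layer, $\bv\in\reals^p$ holds all other trained parameters, and $g$ is arbitrary. Given $S=\{(\bx_i,y_i)\}_{i=1}^m$ and a loss $\ell\ge0$, let $f_i(\bh,\bv)=\ell(y_i,g(\bh,\bv))$. Training on $I\subseteq[m]$, with step size $\eta$ and weight decay $\gamma\in[0,1/\eta]$, performs $T$ steps
\begin{equation}\label{eq:gd}
\begin{aligned}
W_{t+1}&=(1-\eta\gamma)W_t-\eta\sum_{i\in I}\nabla_{\bh}f_i(W_t\bx_i,\bv_t)\,\bx_i^\top,\\
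\bv_{t+1}&=(1-\eta\gamma)\bv_t-\frac{\eta}{m}\sum_{i\in I}\nabla_{\bv}f_i(W_t\bx_i,\bv_t).
\end{aligned}
\end{equation}
We call $\tau=\eta T$ the \emph{training time}. Retraining keeps all hyperparameters, including the factor $1/m$. Eq.~\eqref{eq:gd} is gradient descent on the summed loss in the coordinates $(W,\sqrt m\,\bv)$. With this scaling, the features of each example and the upper layers move at speeds that do not depend on $m$.

The entries of $W_0$ are i.i.d.\ $\cN(0,\sigma_0^2)$. We take $\bv_0=\bar\bv+\cN(0,\frac{\sigma_0^2}{m}I)$, where $\bar\bv$ is any independent random vector. This covers i.i.d.\ Gaussian initialization of each upper layer with any variance at least $\sigma_0^2/m$. Some of our results need smoothness, and none needs convexity.

\begin{assumption}\label{ass:smooth}
Each $f_i$ is twice differentiable, and for some $B\ge1$ and all $z,z'$,
\[
\norm{\nabla f_i(z)}\le B,\qquad \norm{\nabla^2f_i(z)}_F\le B,\qquad \norm{\nabla^2f_i(z)-\nabla^2f_i(z')}_F\le B\norm{z-z'}.
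\]
\end{assumption}

\begin{example}
Take the logistic loss. A two-layer network with fixed output weights $\pm1/\sqrt n$ and a softplus or $\tanh$ activation satisfies Assumption~\ref{ass:smooth} with a universal $B$, at every width. Fully connected $\tanh$ networks of any depth, with all layers trained, are covered after truncating the tail of $\bv_0$, with $B$ independent of $m$ and $d$. See Appendix~\ref{app:settings}.
\end{example}

\subsection{An objective for unlearning}

Let $F\subset[m]$ index the $k$ examples to forget and let $R=[m]\setminus F$. We denote by $\btheta_T$ and $\btheta_T^R$ the results of training on $[m]$ and on $R$.

\begin{definition}[certified unlearning]
An algorithm with output $\hat\btheta$ is \textbf{$\delta$-certified} for $(S,F)$ with output noise $s\ge0$ if
\[
\TV(\hat\btheta+s\xi,\ \btheta_T^R+s\xi)\le\delta,
\]
where $\xi$ is an independent standard Gaussian vector.
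\end{definition}

This is the usual $(\epsilon,\delta)$ definition with $\epsilon=0$. For $s=0$, the comparison is with retraining itself. The dataset is fixed, so $\delta$ bounds the advantage of any attacker who sees the released weights and knows all of $S$. Every property of the retrained network, such as approximate KKT conditions or a small test error, transfers to the unlearned one with a loss of at most $\delta$ in probability.

\subsection{Unlearning with gradient ascent}

Unrolling Eq.~\eqref{eq:gd} gives
\begin{equation}\label{eq:unroll}
W_T=(1-\eta\gamma)^TW_0-\sum_{i=1}^m\ba_i\bx_i^\top,\qquad
\ba_i=\eta\sum_{t<T}(1-\eta\gamma)^{T-1-t}\,\nabla_{\bh}f_i(W_t\bx_i,\bv_t).
\end{equation}
This is a finite-time analogue of KKT stationarity. We ascend along the accumulated gradients of the deleted examples:
\[
\AGA=\Big(W_T+\sum_{l\in F}\ba_l\bx_l^\top,\ \bv_T\Big).
\]
The algorithm stores $n$ numbers per example and makes one rank-one update per deletion. Corollary~\ref{cor:neggrad} and Section~\ref{sec:kkt} treat variants that store nothing.

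\subsection{Data}

Let $X$, $X_F$ and $X_R$ have as rows all the inputs, the deleted inputs and the retained inputs. Let $\Pi$ be the orthogonal projection onto the span of the retained inputs. Our bounds depend on the data through a number $K\ge1$ with $\norm{X}^2\le K$, and through the \emph{overlap}
\[
\kappa=\norm{X_F\Pi}.
\]

\begin{example}
If $\bx_i\sim\cN(0,\frac1dI_d)$ are independent, $m\le d$ and $F$ is fixed, then $K=9$ and $\kappa\le3\sqrt{m/d}$ are valid with probability at least $1-2e^{-m/2}$. If $\norm{\bx_i}^2\in[0.9,1.1]$ and $|\inner{\bx_i,\bx_j}|\le\phi\le0.4/m$ for $i\ne j$, which is weaker than the assumption of \citet{melamed}, then the eigenvalues of $XX^\top$ lie in $[\frac12,\frac32]$ and $\kappa\le\phi\sqrt{2km}$.
\end{example}

\section{Smooth Networks without Noise}\label{sec:main}

In this section the initialization is the only source of randomness. The following theorem is our main result.

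\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:smooth} holds and $\eta L\le\frac12$, where $L=KB+\gamma$. Let
\[
\varepsilon=\sqrt k\,\kappa+\frac{k}{\sqrt m}.
\]
There is $C\le(Ke^{1+L\tau})^{c}$, with $c$ a universal constant, such that:
\begin{enumerate}
\item For every initialization $\btheta_0$ there is an initialization $\Psi(\btheta_0)$, at distance at most $C\varepsilon$, such that training from $\btheta_0$ and applying $\AGA$ gives \emph{exactly} the network obtained by training on $R$ from $\Psi(\btheta_0)$.
\item $\AGA$ is $\delta$-certified with no output noise, for $\delta=C(1+1/\sigma_0)\,\varepsilon$.
\end{enumerate}
\end{theorem}

For Gaussian data and fixed $\tau$, the error vanishes whenever $k\ll\min\{d/m,\sqrt m\}$. The training time may also grow as a small multiple of $\log(1/\varepsilon)$.

\begin{remark}
Doing nothing is not certified. With independent uniform labels in $\{\pm1\}$, the retrained network classifies a deleted example correctly with probability $\frac12$. Hence, if the expected training accuracy is $\frac12+q$, the identity algorithm has $\delta\ge q$ on average over the labels and the deleted example.
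\end{remark}

When only the first layer is trained, as in \citet{melamed}, the vectors $\ba_l$ are not needed. It suffices to run \emph{NegGrad} \citep{golatkar} for as long as the network was trained.

\begin{corollary}\label{cor:neggrad}
In the setting of Theorem~\ref{thm:main}, let $p=0$, $\gamma=0$ and $F=\{l\}$, and suppose that $|\inner{\bx_i,\bx_l}|\le\phi$ for all $i\ne l$. Starting from $W_T$, perform $T$ steps $W\leftarrow W+\eta\nabla f_l(W\bx_l)\bx_l^\top$. This algorithm is $\delta$-certified with no output noise, for $\delta=C'(1+1/\sigma_0)(m\phi+\eta)$, where $C'$ depends only on $B,K,\tau$.
\end{corollary}

\subsection{Proof sketch}

Imagine applying $\AGA$ after every training step. The resulting sequence almost follows gradient descent on the retained data. There are two errors. The deleted inputs are not exactly orthogonal to the retained ones, and each deleted example has weight $1/m$ in the upper layers. Since $\eta L\le\frac12$, a descent step is invertible. Pulling the errors back to time zero gives $\Psi$.

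A small displacement does not by itself give a small total variation distance, because $\Psi$ also distorts volume. It does so in the features of all the retained examples, and their number grows with $m$. Gaussian integration by parts cancels the first-order distortion, and what remains is controlled by $\norm{D\Psi-I}_F^2$. The key point is that the Hessian of the loss, written in terms of the features, is block diagonal. The perturbations of different examples therefore add in squares. This gives $\norm{D\Psi-I}_F\le C\varepsilon$, with no factor of the dimension. The full proof is in Appendix~\ref{app:main}.

\section{ReLU Networks and Long Training}\label{sec:noisy}

We now remove both the smoothness assumption and the exponential dependence on $\tau$, at the price of a little noise. In Eqs.~\eqref{eq:gd} and~\eqref{eq:unroll}, we allow $\nabla f_i$ to be replaced at step $t$ by any measurable function of $(W_t\bx_i,\bv_t)$ of norm at most $B$. This covers clipped gradients of deep ReLU networks, and mini-batches with a data-independent schedule. \emph{Training noise $\sigma$} means that independent $\cN(0,\sigma^2/T)$ noise is added to every entry of $(W,\bv)$ at every step. Thus $\sigma^2$ is the total variance over the whole run.

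\begin{theorem}\label{thm:noisy}
With training noise $\sigma>0$ and output noise $s>0$, the algorithm $\AGA$ is $\delta$-certified for
\[
\delta=\frac{\tau B}{2}\Big(\frac1\sigma+\frac1s\Big)\Big(\sqrt k\,\kappa+\frac km\Big).
\]
\end{theorem}

The quantity $\tau B$ bounds the contribution $\norm{\ba_i}$ of a single example. The standard analysis of private training needs noise of order $\tau B/\delta$, which drowns that contribution. For one deletion, Theorem~\ref{thm:noisy} needs only a $(\kappa+1/m)$ fraction of this noise.

The intuition is as follows. The part of a deleted example's gradient that is orthogonal to the retained inputs never affects a retained example, and ascent removes it exactly. The noise has to hide only the remaining part, of relative size $\kappa$, and the contribution to the upper layers. The proof is in Appendix~\ref{app:noisy}.

\section{A Single Step at an Approximate KKT Point}\label{sec:kkt}

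We return to the algorithm of \citet{melamed}. For $F=\{l\}$, it uses one gradient at the final weights:
\begin{equation}\label{eq:single}
\hat W=W_T+\beta\,\nabla_{\bh}f_l(W_T\bx_l,\bv_T)\,\bx_l^\top,\qquad\hat\bv=\bv_T.
\end{equation}
Throughout this section, the eigenvalues of $XX^\top$ lie in $[1/K,K]$. Let $\bx_1^*,\dots,\bx_m^*$ be the dual basis in the span of the inputs, so that $\inner{\bx_i,\bx_l^*}$ is $1$ for $i=l$ and $0$ otherwise. Define
\[
r_l=\norm{W_T\bx_l^*+\beta\,\nabla_{\bh}f_l(W_T\bx_l,\bv_T)}.
\]
This is the KKT residual along $\bx_l^*$. Indeed, for a margin loss $\ell(yN)$, write $W_T=\sum_i\lambda_iy_i\nabla_WN(\btheta_T,\bx_i)+E$. Their step size $\beta=-\lambda_l/\ell'(y_lN(\btheta_T,\bx_l))$ then gives $r_l=\norm{E\bx_l^*}$. The next theorem turns this residual into a certificate.

\begin{theorem}\label{thm:kkt}
In the setting of Theorem~\ref{thm:noisy}, the step in Eq.~\eqref{eq:single} is $\delta$-certified for
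\[
\delta=\frac{\tau B}{2}\Big(\frac1\sigma+\frac1s\Big)\Big(\kappa+\frac1m\Big)+\frac{\sqrt K\,\E r_l+K\sqrt n\,(\sigma_0e^{-\gamma\tau}+\sigma)}{s}.
\]
\end{theorem}

For smooth networks with weight decay, we can also prove that training makes the residual small. The step size is then $1/\gamma$, so the multipliers need not be known.

\begin{theorem}\label{thm:wd}
Suppose that Assumption~\ref{ass:smooth} holds, $\gamma>0$, $\eta L\le\frac12$, $f_i(0)\le B$ for all $i$, and $\E\norm{\bv_0}^2\le B$. Let $\omega\le1$ be an upper bound on $\kappa+1/m$ over all single deletions, and let $T_0=\lceil\omega^{-1/2}/\eta\rceil$. Train with noise of variance $\omega^{1/2}/T_0$ per step, and stop at a uniformly random $T\in\{T_0,\dots,2T_0-1\}$. Then for output noise $s\in(0,1]$, the step in Eq.~\eqref{eq:single} with $\beta=1/\gamma$ is $\delta_l$-certified for example $l$, where
\[
\frac1m\sum_{l=1}^m\delta_l\le\frac{C\omega^{1/4}}{s},\qquad\max_l\delta_l\le\frac{C(1+\omega\sqrt m)^{1/2}\,\omega^{1/8}}{s}.
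\]
Here $C$ depends only on $B,K,\gamma,\sigma_0,n,p$.
\end{theorem}

For Gaussian data with $d\gg m\gg1$, taking $s=\omega^{1/8}$ makes both noise levels and the average error vanish. Under the data assumption of \citet{melamed} we may take $\omega=O(m^{-1/2})$, and $s=\omega^{1/16}$ makes the error vanish for every example. The proofs are in Appendix~\ref{app:kkt}.

\section{Optimality of Gradient Ascent}\label{sec:lower}

Call an algorithm \emph{retain-free} if it is a randomized function of $\btheta_T$, the deleted examples, and their gradients at all training steps. All the algorithms above are retain-free, given their step sizes. We show that the error terms of Theorem~\ref{thm:main} are unavoidable in this class, already for linear predictors.

\begin{theorem}\label{thm:lower}
Consider the loss $\frac12(y-N)^2$, with $\gamma=0$, $\sigma_0=1$, and fixed $\eta\le\frac14$ and $T$ such that $\tau\ge2$. There is a universal $c>0$ such that the following holds for every retain-free algorithm, as $m\to\infty$ with any $d\ge m$.
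\begin{enumerate}
\item \textbf{The overlap term.} Let $N=\inner{\bw,\bx}$. Fix $k\ge1$, $\kappa\in(0,\frac12]$ and noise levels $\sigma,s\in[0,1]$. For some $(S,F)$ with $|F|=k$, overlap $\kappa$ and $\norm X^2\le\frac32$, being $\delta$-certified requires
\[
\delta\ge c\min\Big\{1,\frac{\sqrt k\,\kappa}{e^{-\tau}+\sigma+s}\Big\}-o(1).
\]
\item \textbf{The shared-parameter term.} Let $N=\inner{\bw,\bx}+v$ with $v_0\sim\cN(0,1/m)$, and let $\sigma=s=0$. Fix $a>0$ and let $k=\lceil a\sqrt m\rceil$. For some $(S,F)$ with orthonormal inputs and $|F|=k$, being $\delta$-certified requires $\delta\ge c\min\{1,a\}-o(1)$.
\end{enumerate}
\end{theorem}

Item 1 shows that the error must grow exponentially with $\tau$ when there is no noise, and that long training needs noise of order $\sqrt k\kappa/\delta$. Item 2 shows that a single shared parameter limits the number of deletions to $o(\sqrt m)$, even on orthogonal data. The squared loss has an unbounded gradient, but the total variation bound of Theorem~\ref{thm:main} still holds for these instances (Remark~\ref{rem:quad}).

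The proof finds a direction in which the retained examples have compensated for the deleted ones. This direction is orthogonal to the deleted inputs, so after a random rotation of the data the algorithm cannot locate it. The algorithm can affect it only by rescaling the weights or adding isotropic noise, and an attacker can measure both. See Appendix~\ref{app:lower}.

\section{Discussion and future work}

We showed that on nearly orthogonal data, gradient ascent matches the distribution of retraining in networks of any depth. For smooth networks it needs no added noise, and its dependence on the overlap and on the number of deletions is optimal among retain-free algorithms.

Our results have several limits. For ReLU networks we use vanishing but nonzero noise, and we do not treat the noiseless infinite-time limit. The certificates concern the released network. They assume that the initialization, the original weights and the stored vectors remain secret. For deep networks, $B$ depends on the widths and the depth. Finally, a small overlap requires high-dimensional inputs. It would be interesting to know whether near-orthogonality in a hidden layer can play the same role when $m\gg d$, and how much a short recovery phase on the retained data can improve on Theorem~\ref{thm:lower}.

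\appendix

\section{Proofs for Section~\ref{sec:settings}}\label{app:settings}

\paragraph{Data.}
An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$ \citep{davidson}. Apply this with $t=\sqrt m$ to $\sqrt dX$ and, conditionally on $\Pi$, to $\sqrt dX_F$ restricted to the range of $\Pi$. In the second example, the eigenvalue bounds follow from Gershgorin's theorem. Then $\kappa=\norm{X_FX_R^\top(X_RX_R^\top)^{-1/2}}\le\sqrt2\norm{X_FX_R^\top}_F\le\phi\sqrt{2km}$.

\paragraph{Two-layer networks.}
Let $g(\bh)=\sum_ju_j\varphi(h_j)$ with $|u_j|=1/\sqrt n$, and $f=\ell(yg)$. Then $\nabla^2f=\ell''\,\nabla g\nabla g^\top+y\ell'\operatorname{diag}(u_j\varphi''(h_j))$. The first three derivatives of $\ell$ and $\varphi$ are bounded, and $\sum_ju_j^2=1$. Hence $\nabla g$ and the diagonal matrix are bounded and Lipschitz, in the Euclidean and Frobenius norms respectively, uniformly in $n$.

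\paragraph{Deep $\tanh$ networks.}
Fix $r>0$, and let $\sigma\ge0$ be the training noise. By Kolmogorov's inequality, all partial sums of the noise added to $\bv$ have norm at most $\frac12$, except with probability $4p\sigma^2$. Summation by parts then bounds the noise sums discounted by weight decay by $1$. Suppose that this holds and $\norm{\bv_0}\le r$.

The activations and $\ell'$ are bounded. So the gradient of $f_i$ with respect to a layer is bounded by a constant times the product of the norms of the layers above it. Induction from the output layer down gives $\norm{\bv_t}\le r'$ for all $t\le T$, in both training and retraining. Here $r'$ depends only on the architecture, $r$ and $\min\{\tau,1/\gamma\}$.

On $\norm\bv\le r'+2$, the function $f_i$ and its derivatives up to order three are bounded uniformly in $\bh$. Multiply $f_i$ by a smooth cutoff in $\bv$ that is supported in this ball and equals $1$ on $\norm\bv\le r'+1$. The new losses satisfy Assumption~\ref{ass:smooth} and give the same runs on the above event. Hence our results apply, with $\delta$ increased by at most $2\Pr[\norm{\bv_0}>r]+8p\sigma^2$.

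\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Lemmas}

\begin{lemma}\label{lem:gauss}
Let $Z\sim\cN(\mu,\sigma_0^2I)$, and let $\Delta$ be a $C^1$ map with $\E\norm{\Delta(Z)}^2\le\epsilon^2$ and $\sup\norm{D\Delta}_F\le\epsilon\le\frac12$. Then $\TV(Z+\Delta(Z),Z)\le(1+1/\sigma_0)\epsilon$.
\end{lemma}

\begin{proof}
Since $\Delta$ is $\frac12$-Lipschitz, $\mathrm{id}+\Delta$ is a diffeomorphism with a positive Jacobian determinant. By a change of variables, the KL divergence of the law of $Z+\Delta(Z)$ from that of $Z$ is
\[
\E\Big[\frac{\inner{Z-\mu,\Delta}}{\sigma_0^2}+\frac{\norm\Delta^2}{2\sigma_0^2}-\log\det(I+D\Delta)\Big].
\]
By Gaussian integration by parts, the first term has the same mean as $\operatorname{tr}D\Delta$. If $\norm A\le\frac12$, then $|\operatorname{tr}A^j|\le2^{2-j}\norm A_F^2$ for $j\ge2$, so
\[
|\operatorname{tr}A-\log\det(I+A)|\le\sum_{j\ge2}\frac{|\operatorname{tr}A^j|}{j}\le\norm A_F^2.
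\]
The divergence is therefore at most $\epsilon^2/(2\sigma_0^2)+\epsilon^2$. Pinsker's inequality finishes the proof.
\end{proof}

For a $C^1$ function $a$ of the initialization, define
\[
\tn a=\sup\norm a+\sup\norm{Da}_F.
\]
Note that $\tn{Aa}\le\norm A\,\tn a$ for a linear map $A$. Call a $C^1$ map $G$ \emph{$\lambda$-regular} if $\norm{DG(z)}\le\lambda$ and $\norm{DG(z)-DG(z')}_F\le\lambda\norm{z-z'}$ for all $z,z'$.

\begin{lemma}\label{lem:comp}
If $G$ is $\lambda$-regular, then $\tn{G\circ a-G\circ b}\le\lambda(1+\sup\norm{Db})\,\tn{a-b}$.
\end{lemma}

\begin{proof}
The map $G$ is $\lambda$-Lipschitz, and $D(G\circ a)-D(G\circ b)=(DG(a)-DG(b))Db+DG(a)(Da-Db)$. Bound each product by the Frobenius norm of the difference times the operator norm of the other factor.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}

We use the coordinates $\btheta=(W,\sqrt m\,\bv)$. The letter $C$ denotes quantities bounded by $(Ke^{1+L\tau})^c$ for a universal $c$. Note that $T\eta B=\tau B\le L\tau\le C$.

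\paragraph{Step 1: Features.}
For $I\subseteq[m]$, let $P_I\btheta=(W\bx_i,\bv)_{i\in I}$ and $f_I(z)=\sum_{i\in I}f_i(z_i)$. Then $\norm{P_I}^2\le K$, and a training step on $I$ is
\[
M_I(\btheta)=(1-\eta\gamma)\btheta-\eta P_I^\top\nabla f_I(P_I\btheta).
\]
The Hessian of $f_I$ is block diagonal. Its operator norm is therefore at most $B$, and
\[
\norm{\nabla^2f_I(z)-\nabla^2f_I(z')}_F^2\le\sum_{i\in I}B^2\norm{z_i-z_i'}^2=B^2\norm{z-z'}^2.
\]
Thus $\nabla f_I$ is $B$-regular, whatever the size of $I$. It follows that
\begin{equation}\label{eq:M}
\norm{DM_I-I}\le\eta L,\qquad\norm{DM_I(\btheta)-DM_I(\btheta')}_F\le\eta K^{3/2}B\norm{\btheta-\btheta'}.
\end{equation}
We also have $\norm{\nabla f_F}\le B\sqrt k$ and $\norm{\nabla^2f_F}_F\le B\sqrt k$.

Let $Q\btheta=(W\bx_l,0)_{l\in F}$, so $\norm Q^2\le K$. Then $\norm{P_RQ^\top}=\norm{X_F\Pi X_R^\top}\le\sqrt K\kappa$ and $\norm{P_F-Q}\le\sqrt{k/m}$. Let $\chi$ be the larger of these two norms, so that $\chi\sqrt k\le\sqrt K\varepsilon$.

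\paragraph{Step 2: The corrected trajectory.}
View $\btheta_t$ as a function of $\btheta_0$. By Eq.~\eqref{eq:M}, $\norm{D\btheta_t}\le e^{L\tau}$. Define
\[
q_t=\nabla f_F(P_F\btheta_t),\qquad b_0=0,\qquad b_{t+1}=(1-\eta\gamma)b_t+\eta q_t,\qquad u_t=\btheta_t+Q^\top b_t.
\]
Then $u_0=\btheta_0$, and $u_T$ is the output of $\AGA$. The chain rule gives $\tn{q_t}\le CB\sqrt k$ and $\norm{Dq_t}\le CB$. Hence $\tn{b_t}\le C\sqrt k$ and $\norm{Du_t}\le C$. Direct substitution shows that $u_{t+1}=M_R(u_t)+e_t$, where
\[
e_t=\eta P_R^\top\big[\nabla f_R(P_Ru_t)-\nabla f_R(P_R\btheta_t)\big]-\eta(P_F-Q)^\top q_t.
\]
Since $P_Ru_t-P_R\btheta_t=P_RQ^\top b_t$, Lemma~\ref{lem:comp} yields
\begin{equation}\label{eq:e}
\tn{e_t}\le C\eta B\chi\sqrt k.
\end{equation}

\paragraph{Step 3: Pulling back to time zero.}
Since $\eta L\le\frac12$, the map $M=M_R$ is a diffeomorphism. For $j\le T$, the Jacobian of $M^{-j}$ at $z$ is
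\[
DM(M^{-j}z)^{-1}\cdots DM(M^{-1}z)^{-1}.
\]
Each factor has norm at most $e^{2\eta L}$, so $M^{-j}$ is $e^{2L\tau}$-Lipschitz. By Eq.~\eqref{eq:M}, each factor is $4\eta K^{3/2}Be^{2L\tau}$-Lipschitz in $z$ in the Frobenius norm. Changing the factors one at a time shows that $M^{-j}$ is $C$-regular.

Set $\Psi=M^{-T}\circ u_T$. Since $M^{-t}(u_t)=M^{-(t+1)}(u_{t+1}-e_t)$, we have
\[
\Psi-\mathrm{id}=\sum_{t<T}\big[M^{-(t+1)}(u_{t+1})-M^{-(t+1)}(u_{t+1}-e_t)\big].
\]
Lemma~\ref{lem:comp} and Eq.~\eqref{eq:e} give $\tn{\Psi-\mathrm{id}}\le C\chi\sqrt k\le C\varepsilon$. By definition $u_T=M^T(\Psi(\btheta_0))$, which proves item 1.

\paragraph{Step 4: Total variation.}
Conditionally on $\bar\bv$, the initialization is Gaussian with covariance $\sigma_0^2I$. Applying the same map $M^T$ cannot increase total variation. So if $C\varepsilon\le\frac12$, Lemma~\ref{lem:gauss} gives
\[
\TV(u_T,\btheta_T^R)\le\TV(\Psi(\btheta_0),\btheta_0)\le(1+1/\sigma_0)C\varepsilon.
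\]
Otherwise the bound is trivial after doubling $C$. Averaging over $\bar\bv$ proves item 2.\qed

\begin{remark}\label{rem:quad}
If the $f_i$ are quadratic, all the maps above are affine. The bound on $\norm{D\Psi-I}_F$ then does not use the bound on $\norm{\nabla f_i}$. The same computation gives $\E\norm{\Psi(\btheta_0)-\btheta_0}^2\le C\chi^2\max_t\E\norm{q_t}^2$, which is all that Lemma~\ref{lem:gauss} needs. In the noiseless instances of Theorem~\ref{thm:lower}, each deleted example has a residual with bounded mean and variance, so $\E\norm{q_t}^2=O(k)$ and item 2 holds.
\end{remark}

\subsection{Proof for Corollary~\ref{cor:neggrad}}

Here $C$ depends on $B,K,\tau$, and we may assume that $m\phi\le1$. Since $p=0$, we have $P_F=Q$ and $\chi\le\phi\sqrt m$. So the previous proof gives $\tn{M^{-T}\circ u_T-\mathrm{id}}\le Cm\phi$.

Let $\bh_t=W_t\bx_l$ and $\nu=\norm{\bx_l}^2\le K$. Then
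\[
\bh_{t+1}=\bh_t-\eta\nu\nabla f_l(\bh_t)-\eta c_t,\qquad c_t=\sum_{i\ne l}\inner{\bx_i,\bx_l}\nabla f_i(W_t\bx_i).
\]
We have $\norm{D\bh_t}\le C$, $\tn{c_t}\le Cm\phi$ and $\tn{\bh_{t+1}-\bh_t}\le C\eta$. By Lemma~\ref{lem:comp},
\[
\tn{\bh_t-\bh_{t+1}-\eta\nu\nabla f_l(\bh_{t+1})}\le C\eta(m\phi+\eta).
\]
Index the features of $\bx_l$ during the ascent backwards, so that $\hat\bh_T=\bh_T$ and $\hat\bh_t=\hat\bh_{t+1}+\eta\nu\nabla f_l(\hat\bh_{t+1})$. Lemma~\ref{lem:comp} gives
\[
\tn{\hat\bh_t-\bh_t}\le(1+C\eta)\tn{\hat\bh_{t+1}-\bh_{t+1}}+C\eta(m\phi+\eta),
\]
and hence $\tn{\hat\bh_t-\bh_t}\le C(m\phi+\eta)$ for all $t$. The output $\hat u$ of the ascent satisfies
\[
\hat u-u_T=\eta\sum_{t<T}\big[\nabla f_l(\hat\bh_{t+1})-\nabla f_l(\bh_t)\big]\bx_l^\top.
\]
Thus $\tn{\hat u-u_T}\le C(m\phi+\eta)$, and so $\tn{M^{-T}\circ\hat u-\mathrm{id}}\le C(m\phi+\eta)$. We conclude as in Step 4.\qed

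\section{Proof for Theorem~\ref{thm:noisy}}\label{app:noisy}

Let $\omega=\sqrt k\kappa+k/m$. Let $G_t\in\reals^{n\times k}$ have as columns the $\bh$-gradients of the deleted examples at step $t$, and let $g_t$ be the sum of their $\bv$-gradients. Put $A_0=0$ and $A_{t+1}=(1-\eta\gamma)A_t+\eta G_t$. Then $\norm{G_t}_F\le B\sqrt k$, $\norm{g_t}\le Bk$ and $\norm{A_t}_F\le\tau B\sqrt k$. Define
\[
U_t=\big(W_t+A_tX_F(I-\Pi),\ \bv_t\big).
\]
For $i\in R$ we have $(I-\Pi)\bx_i=0$, so a retained example has the same features under $U_t$ and under $\btheta_t$. Writing $M_{R,t}$ for the noiseless update on $R$ and $\xi_t$ for the noise at step $t$, we get
\[
U_{t+1}=M_{R,t}(U_t)-\eta\big(G_tX_F\Pi,\ g_t/m\big)+\xi_t.
\]
The released network is $U_{T+1}:=U_T+(A_TX_F\Pi,0)+s\xi$.

By induction, $U_0,\dots,U_t$ determine $\btheta_0,\dots,\btheta_t$, and hence $G_t$, $g_t$ and $A_t$. So given the past, each $U_{t+1}$ is Gaussian, with the same covariance as the corresponding transition of retraining. The means differ by at most $\eta B\omega$ for $t<T$, and by at most $\tau B\omega$ for $t=T$. Both processes start from the same law. By the chain rule, the KL divergence between the two trajectories is at most
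\[
T\,\frac{(\eta B\omega)^2}{2\sigma^2/T}+\frac{(\tau B\omega)^2}{2s^2}=\frac{(\tau B\omega)^2}{2}\Big(\frac1{\sigma^2}+\frac1{s^2}\Big).
\]
Pinsker's inequality finishes the proof.\qed

\section{Proofs for Section~\ref{sec:kkt}}\label{app:kkt}

\subsection{Proof for Theorem~\ref{thm:kkt}}

Multiply Eq.~\eqref{eq:unroll}, with the noise included, by $\bx_l^*$. This gives $W_T\bx_l^*=\zeta-\ba_l$, where $\zeta$ collects the discounted initialization and noise. Since $\norm{\bx_l^*}^2\le K$, we have $\E\norm\zeta\le\sqrt{Kn}\,(\sigma_0e^{-\gamma\tau}+\sigma)$. The outputs of Eq.~\eqref{eq:single} and of $\AGA$ differ by
\[
\norm{(\beta\nabla_{\bh}f_l-\ba_l)\bx_l^\top}_F\le\sqrt K\,(r_l+\norm\zeta).
\]
Two Gaussians with covariance $s^2I$ and means at distance $b$ are within $b/s$ in total variation. Apply this conditionally on the training run, take expectations, and add the bound of Theorem~\ref{thm:noisy}.\qed

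\subsection{Proof for Theorem~\ref{thm:wd}}

Given $T$, we have $\omega^{-1/2}\le\tau\le4\omega^{-1/2}$ and $\omega^{1/2}\le\sigma^2\le2\omega^{1/2}$. Averaging Theorem~\ref{thm:kkt} over $T$ gives
\begin{equation}\label{eq:dl}
\delta_l\le C(\omega^{1/4}+\E r_l)/s.
\end{equation}
It remains to bound the residuals. Let $r_{l,t}$ be the residual at step $t$.

\paragraph{The average.}
Let $\bar\btheta=(W\Pi_S,\sqrt m\,\bv)$, where $\Pi_S$ projects onto the span of all the inputs. This vector follows noisy gradient descent on the nonnegative $L$-smooth function
\[
\cL(\bar\btheta)=\sum_{i=1}^mf_i(W\bx_i,\bv)+\frac\gamma2\norm{\bar\btheta}^2.
\]
The noise in one step has mean zero and expected squared norm $m(n+p)\omega^{1/2}/T_0$. Hence
\[
\E\cL(\bar\btheta_{t+1})\le\E\cL(\bar\btheta_t)-\frac\eta2\E\norm{\nabla\cL(\bar\btheta_t)}^2+\frac{Cm}{T_0}.
\]
Since $\E\cL(\bar\btheta_0)\le Cm$, summing gives
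\begin{equation}\label{eq:energy}
\eta\sum_{t<2T_0}\E\norm{\nabla\cL(\bar\btheta_t)}^2\le Cm.
\end{equation}
Now $(\nabla_W\cL)\bx_l^*=\nabla_{\bh}f_l+\gamma W\bx_l^*$, which has norm $\gamma r_{l,t}$ at step $t$. The matrix of dual vectors has squared norm at most $K$. So $\sum_lr_{l,t}^2\le K\gamma^{-2}\norm{\nabla\cL(\bar\btheta_t)}^2$, and Eq.~\eqref{eq:energy} gives $\frac1m\sum_l\E r_l^2\le C/(\eta T_0)\le C\omega^{1/2}$. With Eq.~\eqref{eq:dl}, this proves the first bound.

\paragraph{A fixed example.}
Let $\nu=\norm{(I-\Pi)\bx_l}^2\in[1/K,K]$, so that $\bx_l=\nu\bx_l^*+\Pi\bx_l$. In the variables $c=W\bx_l^*$ and $e=(W\Pi\bx_l,\bv)$, define
\[
\Lambda(c,e)=f_l(\nu c+e_1,e_2)+\frac{\gamma\nu}2\norm c^2\ \ge0.
\]
We split a training step into three moves. First, $c$ moves by $-(\eta/\nu)\nabla_c\Lambda$. Since $\Lambda$ is $\nu L$-smooth in $c$, this lowers $\Lambda$ by at least $\eta\nu\gamma^2r_{l,t}^2/2$. Second, $e$ moves by at most $\eta(\omega+m^{-1/2})\norm{\nabla\cL(\bar\btheta_t)}$, and $\Lambda$ is $B$-Lipschitz in $e$. Third, the noise is added. It has mean zero and $\Lambda$ is $C$-smooth, so it raises $\E\Lambda$ by at most $C/T_0$.

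Initially $\E\Lambda\le C$. Summing over $t$, and using Cauchy--Schwarz with Eq.~\eqref{eq:energy}, we get
\[
\eta\sum_{t<2T_0}\E r_{l,t}^2\le C+C(\omega+m^{-1/2})\sqrt{m\,\eta T_0}.
\]
Dividing by $\eta T_0\ge\omega^{-1/2}$ gives $\E r_l^2\le C(1+\omega\sqrt m)\,\omega^{1/4}$. With Eq.~\eqref{eq:dl}, this proves the second bound.\qed

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

In both items, the retained inputs are orthonormal. Their labels are $\pm1$ and sum to zero, with one label set to $0$ if $m-k$ is odd. The deleted examples have label $1$. Let $b=\sum_{i\in R}y_i\bx_i$ and $\rho=(1-\eta)^T\le e^{-\tau}$.

In each item we find a unit vector $z$, orthogonal to the deleted inputs, and numbers $\mu,\sigma_z>0$ that do not depend on $m$, with two properties for large $m$:
\begin{itemize}
\item $\inner{\bw_T,z}$ is Gaussian, with bounded mean and variance, and its mean is at most $-\mu$.
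\item $\inner{\bw_T^R+s\xi,z}$ is a centered Gaussian with variance at most $\sigma_z^2$.
\end{itemize}
We then show that the algorithm cannot correct this coordinate.

\paragraph{The data for item 1.}
Choose orthonormal vectors $(u_l)_{l\in F}$ in the retained span and orthogonal to $b$. Choose orthonormal vectors $(o_l)_{l\in F}$ orthogonal to the retained span. Set
\[
\bx_l=\kappa u_l+\sqrt{1-\kappa^2}\,o_l,\qquad z=\frac1{\sqrt k}\sum_{l\in F}\big(\sqrt{1-\kappa^2}\,u_l-\kappa o_l\big).
\]
The overlap is $\kappa$, and $\norm X^2=1+\kappa$. In the plane of $u_l$ and $o_l$, training is gradient descent on $\frac12\inner{\bw,u_l}^2+\frac12(1-\inner{\bw,\bx_l})^2$. So $p_t=\E\inner{\bw_t,u_l}$ and $q_t=1-\E\inner{\bw_t,\bx_l}$ satisfy
\[
p_{t+1}=(1-\eta)p_t+\eta\kappa q_t,\qquad q_{t+1}=(1-\eta)q_t+\eta\kappa p_t,\qquad p_0=0,\quad q_0=1.
\]
Hence $q_t\ge(1-\eta)^t$ and $p_t\ge\kappa\eta t(1-\eta)^{t-1}$. Therefore
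\[
\eta\sum_{t<T}p_t\ge\kappa\big(1-\rho-\tau(1-\eta)^{T-1}\big)\ge\kappa\big(1-e^{-\tau}(1+\tfrac43\tau)\big)\ge\frac\kappa2.
\]
Since $z$ is orthogonal to the deleted inputs, $\E\inner{\bw_T,z}=-\sqrt{k(1-\kappa^2)}\,\eta\sum_{t<T}p_t$. We may take $\mu=0.4\sqrt k\kappa$. In the released retrained model, a coordinate along $u_l$ is centered with variance at most $\rho^2+\sigma^2+s^2$. A coordinate along $o_l$ is centered with variance at most $3$, and all these coordinates are independent. We may take $\sigma_z=e^{-\tau}+\sigma+s+2\kappa$.

\paragraph{The data for item 2.}
Let all inputs be orthonormal, and let $z=(m-k)^{-1/2}\sum_{i\in R}\bx_i$. Let $p_t$ be the expected average of $\inner{\bw_t,\bx_i}+v_t$ over $R$. Let $q_t$ be the expected average of $1-\inner{\bw_t,\bx_l}-v_t$ over $F$. With $\epsilon=k/m$, Eq.~\eqref{eq:gd} gives $p_0=0$, $q_0=1$ and
\[
p_{t+1}=(1-2\eta+\eta\epsilon)p_t+\eta\epsilon q_t,\qquad q_{t+1}=(1-\eta-\eta\epsilon)q_t+\eta(1-\epsilon)p_t.
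\]
As $T$ is fixed, $p_t=\epsilon\big((1-\eta)^t-(1-2\eta)^t\big)+O(\epsilon^2)$. Thus
\[
\E\inner{\bw_T,z}=-\sqrt{m-k}\;\eta\sum_{t<T}p_t\ \longrightarrow\ -a\Big(\frac12-\rho+\frac{(1-2\eta)^T}{2}\Big)<-\frac a3.
\]
Under retraining the mean is zero. In the coordinates $(\bw,\sqrt m\,v)$, the initialization is standard Gaussian and the steps are non-expansive affine maps. We may take $\mu=a/3$ and $\sigma_z=1$.

\paragraph{The form of the output.}
Rotate the inputs, the initialization and the training noise by an independent Haar-distributed orthogonal matrix $O$. This is a valid training run on the rotated data. The algorithm sees $O\bw_T$, the vectors $O\bx_l$ for $l\in F$, and scalars that do not depend on $O$. Let $O\hat\bw$ be its released weight vector, including the output noise.

Let $H=\operatorname{span}\{\bw_T,\bx_l:l\in F\}$. Condition on the unrotated run, on the restriction of $O$ to $H$, and on the released vector. The restriction of $O$ to $H^\perp$ is still uniform. So the component of $\hat\bw$ in $H^\perp$ has a uniformly random direction. We realize this direction by projecting onto $H^\perp$ a vector $g\sim\cN(0,I_d)$ that is independent of the unrotated run. Absorbing the $H$-component of $g$ into the other terms, we obtain
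\begin{equation}\label{eq:form}
\hat\bw=\alpha\bw_T+\lambda g+\sum_{l\in F}c_l\bx_l,
\end{equation}
for some random coefficients with $\lambda\ge0$. The coefficients may depend on $g$.

\paragraph{The attack.}
Let $P$ project onto the part of the retained span that is orthogonal to all the $u_l$ (item 1) or to $z$ (item 2). Its rank is $m-O(k)$, and it satisfies $Pb=b$ and $P\bx_l=0$ for $l\in F$. In both training and retraining, the projected final weights have the form $(1-\rho)b+\sigma_1\zeta$. Here $\zeta$ is standard Gaussian in the range of $P$, and $\sigma_1$ depends only on $\eta,T,\sigma$. Say that $\bw$ \emph{passes} if
\[
\Big|\frac{\inner{\bw,b}}m-(1-\rho)\Big|\le m^{-1/4}\quad\text{and}\quad\Big|\frac{\norm{P\bw}^2}m-(1-\rho)^2-\sigma_1^2-s^2\Big|\le m^{-1/4}.
\]
The released retrained model passes with probability $1-o(1)$.

By Eq.~\eqref{eq:form}, $P\hat\bw=\alpha(1-\rho)b+\alpha\sigma_1\zeta+\lambda Pg$. The Gram matrix of $b,\zeta,Pg$, divided by $m$, tends to the identity in probability. Suppose that $\hat\bw$ passes, and discard an event of probability $o(1)$. The second condition implies that $\alpha$ and $\lambda$ are bounded. The first then gives $\alpha=1+o(1)$, and the second gives $\lambda=s+o(1)$. Consequently, on this event,
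\[
\inner{\hat\bw,z}=\inner{\bw_T,z}+s\inner{g,z}+o(1)\quad\text{in probability}.
\]
The main term is Gaussian with mean at most $-\mu$, so it is at most $-\mu$ with probability at least $\frac12$.

Consider the event that a vector $\bw$ fails to pass or has $\inner{\bw,z}\le-\mu/2$. It has probability at least $\frac12-o(1)$ for $\hat\bw$. For the retrained model, its probability is at most $\Phi(-\mu/(2\sigma_z))+o(1)$, where $\Phi$ is the standard normal distribution function. These bounds hold on average over $O$, so for some fixed rotation
\[
\delta\ge\frac12-\Phi\Big(-\frac{\mu}{2\sigma_z}\Big)-o(1)\ge c'\min\Big\{1,\frac\mu{\sigma_z}\Big\}-o(1),
\]
with $c'>0$ universal. Substituting the values of $\mu$ and $\sigma_z$ proves both items.\qed

\end{document}
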